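\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathcal Z}
\newcommand{\M}{\mathcal M}
\newcommand{\Pol}{\mathcal P}
\newcommand{\Lap}{\mathcal L}
\newcommand{\EK}{\mathsf K}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newtheorem{proposition}{Proposition}

\title{Estimating the total strength and center of point heat sources from few sensors: sharp stability without a source count}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately finitely many temperature sensors can measure the total strength, center, and higher moments of constant point heat sources in $\R^d$, $d\geq2$, when the number and separation of the sources are unrestricted. No finite array identifies every configuration, even from exact data. Nevertheless, the worst-case error in total strength at noise level $\eps$ equals $\eps\exp(\gamma\sqrt{\log(1/\eps)})$ up to a power of $\log(1/\eps)$. The constant $\gamma$ is given by an elliptic integral and is that of the best single sensor in the array. The center obeys the same law, with the constant of the best $d+1$ affinely independent sensors. Every other polynomial moment either obeys such a law or cannot be estimated consistently. The lower bounds rest on differential operators that separate sums of radial functions with distinct centers. We also obtain the order of the exponent for a bounded source count and its exact asymptotics when recording starts late. Under Gaussian noise and sufficiently fine sampling, every fit accepted by a discrepancy rule attains the optimal rate for strength and center, up to logarithmic factors.
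\end{abstract}

\section{Introduction}

In thermal monitoring, one often needs to know how much heat is being released and where the release is centered. These questions remain meaningful when diffusion has blurred the separate sources. Yang and Deng \cite{YD} made this distinction precise for constant point sources observed by a few sensors. In their experiments, a close pair fitted by one source still gave an accurate total strength and weighted center. Their Proposition~9 explains this for a tight cluster, assuming that the fit has one source and already lies near the true aggregate parameters. This leaves open how accurate the aggregates are when nothing is known about either the sources or the fit.

Exact data are better understood. Ling et al.\ \cite{Ling} derived distance-moment identities for planar sources. Jin and Zhou \cite{JZ} showed that one temperature history determines the weighted distances to the sources, and hence their total strength. They also proved that $dK+1$ is the least number of sensors for which every array in general position identifies $K$ sources. Their moment argument continues a Laplace transform analytically to the origin and gives no error bound. Brown and Grabovsky \cite{BG} showed that continuation in this direction has no stability for general positive measures. Noisy extrapolation of a single analytic or entire function was studied by Demanet and Townsend \cite{DT} and by Batenkov et al.\ \cite{BDM}. A sensor array supplies several such functions, coupled through one unknown measure.

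Here we find the worst-case error for every finite array and every polynomial moment. Suppose that temperatures are recorded on $(0,\tau]$ with error at most $\eps$, that the diffusivity is $\kappa$, and that the distances from sensor $j$ to the source region range from $r_j$ to $R_j$. For total strength, the main result, Proposition~\ref{prop:main}, gives the error
\begin{equation}\label{eq:intro}
 \eps\exp\Big(\min_j\gamma_j\sqrt{\log(1/\eps)}+O(\log\log(1/\eps))\Big),
 \qquad
 \gamma_j=\frac{R_j}{\sqrt{\kappa\tau\,\EK(r_j^2/R_j^2)}},
\end{equation}
where $\EK(k)=\int_0^{\pi/2}(1-k^2\sin^2\vartheta)^{-1/2}\,d\vartheta$. Thus stability is better than every H\"older rate, but it is never Lipschitz. Even an array surrounding the sources improves on its best member by at most a power of $\log(1/\eps)$.

The upper bound uses Zolotarev's rational functions \cite{BT}. The lower bound uses the duality of optimal recovery \cite{Donoho} and harmonic measure \cite{Ransford}. Its main step is to exclude cancellation between sensors. For this we construct an operator that extracts a power of the Laplacian of one term from a sum of radial functions. Elimination by differentiation goes back to Abel and is standard for ridge functions \cite{BP}, where the relevant derivatives commute. Rotations about different sensors do not commute, so a further argument is needed.

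Section~\ref{sec:model} formulates the problem. Section~\ref{sec:upper} derives estimates from one sensor, and Section~\ref{sec:lower} proves their optimality for arrays. Section~\ref{sec:gauss} applies the results to accepted fits, and Section~\ref{sec:end} discusses their scope.

\section{Thermal responses and the aggregate problem}\label{sec:model}

\subsection{Sources, observations, and moments}

Let $d\geq2$, and let $\Z\subset\R^d$ be compact and convex with nonempty interior. The sensors $b_1,\ldots,b_S$ are distinct points outside $\Z$. For a finite signed measure $\eta$ on $\Z$, the solution of $\partial_tu-\kappa\Delta u=\eta$ in $\R^d$ with zero initial value has the histories
\[
 u_j^\eta(t)=\int H_d(|z-b_j|,t)\,d\eta(z),\qquad
 H_d(r,t)=\int_0^t(4\pi\kappa v)^{-d/2}e^{-r^2/(4\kappa v)}\,dv.
\]
For a time interval $I\subset(0,\tau]$, put $\norm\eta_I=\max_j\sup_{t\in I}|u_j^\eta(t)|$, and abbreviate $\norm\eta_{(0,\tau]}$ to $\norm\eta_{\rm obs}$. Total variation is written $\norm\eta_{\rm TV}$. For a function, $\norm f_Y$ is the supremum of $|f|$ on $Y$.

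A \emph{configuration} is a finite sum $\mu=\sum_ia_i\delta_{z_i}$ with $a_i\geq0$ and $z_i\in\Z$. Its total strength is $A(\mu)=\sum_ia_i$, and its center is $c(\mu)=\sum_ia_iz_i/A(\mu)$ when $A(\mu)>0$. Let $\M$ consist of the configurations with $A(\mu)\leq1$. The uncertainty in the moment defined by a nonzero real polynomial $\varphi$ is
\begin{equation}\label{eq:modulus}
 \omega_\varphi(\eps;I)=\sup\left\{\Big|\int\varphi\,d(\mu-\nu)\Big|:
 \mu,\nu\in\M,\ \norm{\mu-\nu}_I\leq\eps\right\}>0.
\end{equation}
We write $\omega_\varphi(\eps)$ when $I=(0,\tau]$, and $\omega_{\varphi,K}(\eps)$ when, in addition, $\mu$ and $\nu$ have at most $K$ sources each.

The responses are Lipschitz on $\Z$ uniformly in $t\leq\tau$. Discretizing the positive and negative parts of a signed measure therefore gives
\begin{equation}\label{eq:signed}
 \omega_\varphi(\eps;I)\geq\Big|\int\varphi\,d\eta\Big|
 \quad\text{whenever }\norm\eta_{\rm TV}\leq1\text{ and }\norm\eta_I<\eps.
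\end{equation}

Throughout, $L=\log(1/\eps)$ and $\eps$ is sufficiently small. Constants denoted by $C$ may change between occurrences. They may depend on $d,\kappa,\tau,\Z$, the sensors, the time interval, and the moment, but never on $\eps$ or the sources. Constant factors are absorbed into $L^C$.

\subsection{Nonuniqueness of the individual sources}

The ambiguous configurations in \cite[Theorem~2.1]{JZ} use a specially chosen array. Without a bound on the count, every array is ambiguous. The following construction is an analogue, for distances, of the alternating cube in discrete tomography \cite{MPS}.

\begin{proposition}\label{prop:ghost}
Every open ball in $\Z$ contains two disjoint nonempty sets of at most $(S+1)!/2$ points each whose unit sources produce identical histories at all sensors.
\end{proposition}
\begin{proof}
Identify a plane through the center of the ball with $\mathbb C$, placing that center at zero. Let $w_1,\ldots,w_n$ be the distinct orthogonal projections of the sensors onto this plane. It suffices to match distances to these points. For $v\in\mathbb C$, unit complex numbers $\zeta_0,\ldots,\zeta_n$, and a permutation $\pi$ of $\{0,\ldots,n\}$, set
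\[
 z_\pi=\zeta_{\pi(0)}^{-1}\Big(v-\sum_{l=1}^n\zeta_{\pi(l)}w_l\Big).
\]
Then
\[
 |z_\pi-w_i|=\Big|v-\sum_{l\ne0,i}\zeta_{\pi(l)}w_l-(\zeta_{\pi(0)}+\zeta_{\pi(i)})w_i\Big|
\]
is unchanged by exchanging $\pi(0)$ and $\pi(i)$. The even and odd permutations thus give the same distances to each $w_i$, with multiplicity.

All $z_\pi$ vanish when every $\zeta_l=1$ and $v=\sum_lw_l$. They are pairwise different real-analytic functions of the parameters: the coefficient of $v$ determines $\pi(0)$, and distinctness of the $w_l$ then determines $\pi$. Generic nearby parameters give distinct points in the ball.
\end{proof}

The average of these two configurations has the same data and twice as many sources, so the count is also undetermined.

\subsection{Scaled responses}

Put $\rho_j(z)=|z-b_j|^2/(4\kappa\tau)$, and let $[\alpha_j,\beta_j]$ be its range on $\Z$. Then $0<\alpha_j<\beta_j$, and the constant in \eqref{eq:intro} is
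\begin{equation}\label{eq:lambda}
 \gamma_j=2\sqrt{\lambda_j},\qquad \lambda_j=\frac{\beta_j}{\EK(\alpha_j/\beta_j)}.
\end{equation}
We omit the index from $\alpha_j,\beta_j,\lambda_j$ when the sensor is fixed. With $p=d/2-2$ and $c_0=\tau(4\pi\kappa\tau)^{-d/2}$, a change of variables gives
\begin{equation}\label{eq:E}
 H_d(|z-b_j|,t)=E(\rho_j(z),\tau/t),\qquad
 E(\rho,s)=c_0\int_s^\infty w^pe^{-\rho w}\,dw.
\end{equation}
For each $\delta>0$, the functions $E(\cdot,s)$, $s\geq1$, are holomorphic and uniformly bounded on $\re\rho\geq\delta$. We will use the following standard consequence of Markov's polynomial inequality \cite{BE}.

\begin{proposition}\label{prop:markov}
Let $Y\subset\R^n$ be compact and convex with nonempty interior. If $g$ is holomorphic and bounded by a fixed constant on a fixed complex neighborhood of $Y$, then its derivatives of order $k$ are bounded on $Y$ by $C_kL^{2k}(\norm g_Y+\eps)$.
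\end{proposition}
\begin{proof}
Fix a ball in $Y$. For $z\in Y$ and $y$ in that ball, put $v=c_1(y-z)$. If the constant $c_1\in(0,1)$ is small, $s\mapsto g(z+sv)$ is holomorphic and bounded on $|s|\leq4$. Its Taylor polynomial of degree $\lceil L\rceil$ approximates it within $C_k\eps$ in $C^k[0,1]$. Since $z+[0,1]v\subset Y$, Markov's inequality gives the stated bound for $(v\cdot\nabla)^kg(z)$. This is a polynomial in $v$, and $v$ ranges over a ball of fixed radius in a fixed bounded set. Its coefficients therefore obey the same bound.
\end{proof}

\section{Aggregate estimation from a single sensor}\label{sec:upper}

Fix a sensor $j$ and an integer $q\geq0$. We estimate $\int\rho_j^q\,d\eta$ by a weighted integral of its history. The weights come from functions on a half-plane.

\begin{proposition}\label{prop:weights}
Let $0<\delta\leq1/2$. If $G$ is holomorphic and satisfies $|G(\rho)|\leq|1+\rho|^{-3}$ on $\re\rho\geq-\delta$, then
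\[
 \Big|\int e^{-\rho_j}G(\rho_j)\,d\eta\Big|\leq C\delta^{-2}\norm\eta_{\rm obs}.
\]
\end{proposition}
\begin{proof}
Define $g(s)=(2\pi i)^{-1}\int_{\re\rho=-\delta}G(\rho)e^{\rho(s-1)}\,d\rho$. This function is $C^1$, vanishes for $s\leq1$, and satisfies $|g(s)|+|g'(s)|\leq Ce^{-\delta s}$. Laplace inversion and integration by parts give, for $\rho>0$,
\[
 e^{-\rho}G(\rho)=\int_1^\infty g(s)e^{-\rho s}\,ds
 =c_0^{-1}\int_1^\infty(s^{-p}g(s))'E(\rho,s)\,ds.
\]
Since $p\geq-1$, the last weight has $L^1$ norm at most $C\delta^{-2}$. Integrate against $\eta$ and use \eqref{eq:E}.
\end{proof}

Both choices of $G$ below involve a product
\begin{equation}\label{eq:B}
 B(\rho)=\prod_{i=1}^n\frac{\rho-x_i}{\rho+x_i},\qquad x_i\in[\alpha,\beta].
\end{equation}
The identity $|\rho+x|^2-|\rho-x|^2=4x\re\rho$ shows that
\begin{equation}\label{eq:Bbound}
 |B(\rho)|\leq e^{Cn\delta}\qquad(\re\rho\geq-\delta,\quad 0\leq\delta\leq\alpha/2).
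\end{equation}

\subsection{Unrestricted source count}

Put $k=\alpha/\beta$, $k'=\sqrt{1-k^2}$, and $\EK'=\EK(k')$. We use Zolotarev's classical estimate, in the form given in \cite[Section~3]{BT}:
\begin{equation}\label{eq:zolotarev}
 x_i=\beta\operatorname{dn}\Big(\frac{(2i-1)\EK'}{2n},k'\Big)
 \quad\Longrightarrow\quad
 \norm B_{[\alpha,\beta]}\leq2e^{-\pi n\EK(k)/\EK'}.
\end{equation}
The Jacobi function $\operatorname{dn}(\cdot,k')$ decreases from $1$ to $k$ on $[0,\EK']$, and its integral there is $\pi/2$.

\begin{proposition}\label{prop:upper}
Every finite signed measure $\eta$ on $\Z$ satisfies
\begin{equation}\label{eq:upper}
 \Big|\int\rho_j^q\,d\eta\Big|\leq L^Ce^{\gamma_j\sqrt L}\big(\norm\eta_{\rm obs}+\eps\norm\eta_{\rm TV}\big).
\end{equation}
\end{proposition}
\begin{proof}
Use \eqref{eq:zolotarev} with $n=\lceil L\EK'/(\pi\EK(k))\rceil$. Then $\norm B_{[\alpha,\beta]}\leq2\eps$. Comparing the monotone Riemann sum with its integral gives
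\[
 2\sum_ix_i=\frac{\pi n\beta}{\EK'}+O(1)=\lambda L+O(1).
\]
For $\sqrt{\lambda L}\leq x\leq\sqrt{\lambda L}+1$, it follows that
\[
 \log B(x)=-\frac2x\sum_ix_i+O(n/x^3)\geq-\sqrt{\lambda L}-C.
\]
As $B>0$ on $(\beta,\infty)$, this unit interval already yields
\[
 N:=\int_\beta^\infty\frac{e^{-v}B(v)}{(1+v)^{q+3}}\,dv\geq L^{-C}e^{-\gamma_j\sqrt L}.
\]
Define, by integration along a horizontal ray,
\[
 \chi(\rho)=\frac1N\int_\rho^{\rho+\infty}\frac{e^{-v}B(v)}{(1+v)^{q+3}}\,dv.
\]
Then $\chi(\beta)=1$, so $\norm{\chi-1}_{[\alpha,\beta]}\leq C\eps/N$. By \eqref{eq:Bbound}, the function $G(\rho)=e^\rho\rho^q\chi(\rho)$ is bounded by $CN^{-1}|1+\rho|^{-3}$ on $\re\rho\geq-1/L$. Write $\rho^q=e^{-\rho}G(\rho)+\rho^q(1-\chi(\rho))$. Proposition~\ref{prop:weights} bounds the integral of the first term, and total variation bounds that of the second.
\end{proof}

\subsection{Bounded source count}

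For finitely many atoms, interpolation removes the term involving total variation. The next estimate is a variant of the classical inequalities for exponential sums \cite{BE}.

\begin{proposition}\label{prop:finite}
If $\eta$ has at most $2K$ points in its support, then $|\int\rho_j^q\,d\eta|\leq e^{C\sqrt K}\norm\eta_{\rm obs}$.
\end{proposition}
\begin{proof}
It suffices to treat large $K$. Put $n=2K$, and choose the zeros in \eqref{eq:B} to include all values of $\rho_j$ on the support. Let $R=\sqrt{2n\beta}$, and let $\Gamma$ be the boundary of $\{|v|\leq R,\ \re v\geq1/n\}$. On $\Gamma$,
\[
 \log\frac1{|B(v)|}\leq\sum_i\frac{2x_i\re v}{|v-x_i|^2}\leq R+C.
\]
Set $h(v)=v^q(1+v)^2e^v$. For $\rho$ outside $\Gamma$, define
\[
 P(\rho)=\frac{B(\rho)}{2\pi i}\oint_\Gamma\frac{h(v)}{B(v)(\rho-v)}\,dv.
\]
This is $B$ times the sum of the principal parts of $h/B$. Hence it extends to a rational function that vanishes at infinity, has poles only at the points $-x_i$, and equals $h$ at each $x_i$.

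The integral and \eqref{eq:Bbound} give $|(1+\rho)P(\rho)|\leq n^Ce^{2R}$ on $\re\rho=-1/n$. The maximum principle extends this bound to the half-plane on the right. Apply Proposition~\ref{prop:weights} to a multiple of $G=P/(1+\rho)^2$, noting that $e^{-x_i}G(x_i)=x_i^q$.
\end{proof}

\section{Sensor separation and sharp stability}\label{sec:lower}

A linear estimator that uses the whole array corresponds to a sum of radial functions. Such a sum could conceivably approximate a constant with much smaller weights than any one sensor needs. This section rules that out and derives matching lower bounds.

\subsection{Separating the sensors}

Let $\Lap=\rho\,\partial_\rho^2+\frac d2\partial_\rho$, so that $\kappa\tau\Delta(F\circ\rho_j)=(\Lap F)\circ\rho_j$.

\begin{proposition}[Separation of radial functions]\label{prop:separate}
For every polynomial $\varphi$, there are an integer $m\geq1$ and differential operators $D_1,\ldots,D_S$ with polynomial coefficients such that $D_j\varphi=0$ and
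\begin{equation}\label{eq:separate}
 D_j\sum_{i=1}^SF_i\circ\rho_i=(\Lap^mF_j)\circ\rho_j
\end{equation}
away from the sensors, for all $F_1,\ldots,F_S\in C^\infty(0,\infty)$.
\end{proposition}
\begin{proof}
Fix $j$ and place the origin at $b_j$. For a real antisymmetric matrix $\Theta$, put $X_{\Theta,b}=\Theta(z-b)\cdot\nabla$. Let $\mathcal U$ be the algebra generated by these operators and the partial derivatives. If $f$ is radial about $b$, then $X_{\Theta,b}f=0$. Commuting $X_{\Theta,b}$ past a constant-coefficient operator gives
\[
 X_{\Theta,b}P(\nabla)f=(Y_\Theta P)(\nabla)f,\qquad Y_\Theta=\Theta\xi\cdot\nabla_\xi.
\]
Consequently, each $D\in\mathcal U$ acts on functions radial about $b$ as a constant-coefficient operator, whose symbol we denote by $[D]_b\in\R[\xi]$. The symbol is unique, as one sees by applying $D$ to a Gaussian. It obeys
\begin{equation}\label{eq:rules}
 [\partial_lD]_b=\xi_l[D]_b,\qquad
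 [X_{\Theta,b'}D]_b=\big(Y_\Theta+\Theta(b-b')\cdot\xi\big)[D]_b.
\end{equation}
Thus
\[
 \mathcal I=\{[D]_0:\ D\in\mathcal U,\ [D]_{b_i}=0\text{ for all }i\ne j\}
\]
is an ideal of $\R[\xi]$, invariant under every $Y_\Theta$.

We first construct one element of $\mathcal I$. Start from $D=1$ and treat the indices $i\ne j$ in turn. Since $d\geq2$, we can choose $\Theta_i$ with $\Theta_ib_i\ne0$. The operator $Y_{\Theta_i}$ does not raise degrees, so some monic real polynomial $P_i$ satisfies $P_i(Y_{\Theta_i})[D]_{b_i}=0$. Replace $D$ by $P_i(X_{\Theta_i,b_i})D$. This makes the symbol at $b_i$ zero and preserves the zero symbols obtained earlier. By \eqref{eq:rules}, the final polynomial $Q=[D]_0\in\mathcal I$ has leading form
\[
 \prod_{i\ne j}(-\Theta_ib_i\cdot\xi)^{\deg P_i}.
\]

Choose real orthonormal vectors $e,e'$ with $\Theta_ib_i\cdot e\ne0$ for all $i\ne j$. The leading form is then nonzero at $e+\sqrt{-1}\,e'$. Taking $\xi=a(e\cos\vartheta+e'\sin\vartheta)$ with $\operatorname{Im}\vartheta\to+\infty$ shows that $Q$ does not vanish identically on any complex quadric $\xi\cdot\xi=a^2\ne0$.

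The complex zero set of $\mathcal I$ is invariant under the connected group $SO(d,\mathbb C)$, which acts transitively on each such quadric. That zero set therefore lies in the cone $\xi\cdot\xi=0$. The Nullstellensatz, followed by taking real parts, gives $(\xi\cdot\xi)^m\in\mathcal I$ for some $m$. After multiplication by $(\kappa\tau)^m$, this is \eqref{eq:separate}.

Finally, multiply each $D_j$ on the left by a suitable power of $\kappa\tau\Delta$. This makes $m$ common to all sensors and annihilates the polynomials $D_j\varphi$.
\end{proof}

Fix such an $m$ for the moment under consideration. For $J\subset\{1,\ldots,S\}$, define
\[
 \Pol_J=\operatorname{span}\{\rho_j^q:j\in J,\ q\geq0\},\qquad
 V_J=\Big\{\sum_{j\in J}F_j\circ\rho_j:\Lap^mF_j=0\text{ on }(0,\infty)\Big\}.
\]
Both spaces are $\{0\}$ for empty $J$, and the subscript is omitted when $J$ contains all sensors. The space $V_J$ is finite-dimensional, and
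\begin{equation}\label{eq:distance}
 \varphi\notin\Pol_J\quad\Longrightarrow\quad\inf_{f\in V_J}\norm{\varphi-f}_\Z>0.
\end{equation}
Indeed, an identity $\varphi=\sum_{j\in J}F_j\circ\rho_j$ on $\Z$ extends analytically to the connected complement of the sensors. Each summand then extends smoothly across its own sensor. A smooth radial solution of $\Delta^mf=0$ is a polynomial in the squared radius, by induction on $m$, because smooth radial harmonic functions are constant. Hence $\varphi\in\Pol_J$.

Call a finite sum $F=\sum_lh_lE(\cdot,\tau/t_l)$, with $t_l\in I$ and $\sum_l|h_l|\leq1$, a \emph{profile for $I$}. Differentiating \eqref{eq:E} gives $\Lap E=c_0s^{d/2}e^{-\rho s}$. Therefore
\begin{equation}\label{eq:LE}
 \Lap^mE(\rho,s)=s^{d/2+m-1}Q_m(\rho s)e^{-\rho s}
\end{equation}
with a polynomial $Q_m$ of degree $m-1$. For every profile, $W=\Lap^mF$ consequently satisfies
\begin{equation}\label{eq:W}
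 |W(\rho)|\leq C\delta^{-C}|1+\rho|^me^{-\re\rho}\qquad(\re\rho\geq\delta,\quad0<\delta\leq1).
\end{equation}

\begin{proposition}[Reduction to one sensor]\label{prop:reduce}
Suppose that $\varphi\in\Pol\setminus\Pol_J$. For each small $\eps$, there are $j\notin J$ and a profile $F$ for $I$ such that $W=\Lap^mF$ satisfies
\begin{equation}\label{eq:reduce}
 \norm W_{[\alpha_j,\beta_j]}\leq\eps L^C,\qquad
 \frac{\eps}{\omega_\varphi(\eps;I)}\leq L^C\big(\eps+\norm W_{[\alpha_j,L]}\big).
\end{equation}
\end{proposition}
\begin{proof}
Write $\omega=\omega_\varphi(\eps;I)$. Let $\mathcal B$ be the unit ball of $C(\Z)$, and let $\mathcal H$ be the absolutely convex hull of the responses $H_d(|\cdot-b_j|,t)$ with $1\leq j\leq S$ and $t\in I$. We claim that $\varphi\in2\omega(\mathcal B+\eps^{-1}\mathcal H)$. Otherwise, separation from this convex set with nonempty interior gives a measure $\eta\ne0$ with
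\[
 \int\varphi\,d\eta\geq2\omega\big(\norm\eta_{\rm TV}+\eps^{-1}\norm\eta_I\big).
\]
Normalizing the bracket to one contradicts \eqref{eq:signed}. Hence there are profiles $F_j$ such that
\begin{equation}\label{eq:dual}
 \Big\|\sum_jF_j\circ\rho_j-\theta\varphi\Big\|_\Z\leq\eps,\qquad\theta=\frac\eps{2\omega}.
\end{equation}

Profiles are uniformly bounded on $[\alpha_j,\beta_j]$, so $\theta\leq C$. The function in \eqref{eq:dual} is therefore bounded by $C$ on a fixed complex neighborhood of $\Z$. Applying $D_j$ and Proposition~\ref{prop:markov} shows that $W_j=\Lap^mF_j$ satisfies $\norm{W_j}_{[\alpha_j,\beta_j]}\leq\eps L^C$ for every $j$.

By variation of constants, each $F_j$ is within $\eps L^C$ of an element of $\ker\Lap^m$ on $[\alpha_j,\beta_j]$. Use this for $j\in J$ in \eqref{eq:dual}. Together with \eqref{eq:distance}, it gives
\begin{equation}\label{eq:theta}
 \theta\leq\eps L^C+C\max_{j\notin J}\norm{F_j}_{[\alpha_j,\beta_j]}.
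\end{equation}

It remains to bound $F_j$ in terms of $W_j$. Each $G=\Lap^iF_j$ decays exponentially, together with its derivative. Since $\Lap G=x^{1-d/2}(x^{d/2}G')'$,
\[
 G(x)=\int_x^\infty y^{-d/2}\int_y^\infty v^{d/2-1}\Lap G(v)\,dv\,dy.
\]
Iterating $m$ times, and using \eqref{eq:W} for $v\geq L$, we obtain
\[
 \norm{F_j}_{[\alpha_j,\beta_j]}\leq C\int_{\alpha_j}^\infty(1+v)^C|W_j(v)|\,dv
 \leq L^C\big(\eps+\norm{W_j}_{[\alpha_j,L]}\big).
\]
Substitution into \eqref{eq:theta} proves the assertion.
\end{proof}

\subsection{The sharp modulus}

For nonzero $\varphi\in\Pol$, define
\[
 \gamma(\varphi)=\min\Big\{\max_{j\in J}\gamma_j:\ \varphi\in\Pol_J\Big\}.
\]
In other words, add sensors in increasing order of $\gamma_j$ until their radial polynomials span $\varphi$, and take the constant of the last one added.

\begin{proposition}[Sharp stability of every polynomial moment]\label{prop:main}
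Let $\varphi$ be a nonzero polynomial. If $\varphi\in\Pol$, then for all sufficiently small $\eps$,
\begin{equation}\label{eq:main}
 L^{-C}\,\eps\,e^{\gamma(\varphi)\sqrt L}\leq\omega_\varphi(\eps)\leq L^C\,\eps\,e^{\gamma(\varphi)\sqrt L},
 \qquad L=\log(1/\eps).
\end{equation}
If $\varphi\notin\Pol$, then $\inf_{\eps>0}\omega_\varphi(\eps)>0$.
\end{proposition}
\begin{proof}
Suppose first that $\varphi\in\Pol$. The upper bound follows from Proposition~\ref{prop:upper} by linearity. For the lower bound, apply Proposition~\ref{prop:reduce} with $J=\{i:\gamma_i<\gamma(\varphi)\}$. It supplies a function $W$ and a sensor $j$ with $\gamma_j\geq\gamma(\varphi)$. Put
\[
 \delta=1/L,\qquad\alpha'=\alpha_j-\delta,\qquad\beta'=\beta_j-\delta,\qquad
 \lambda'=\frac{\beta'}{\EK(\alpha'/\beta')}=\lambda_j+O(1/L).
\]
By \eqref{eq:W} and \eqref{eq:reduce}, the function $\Psi(\zeta)=e^\zeta(1+\zeta)^{-m}W(\zeta+\delta)$ is bounded by $L^C$ on $\re\zeta\geq0$ and by $\eps L^C$ on $[\alpha',\beta']$.

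The harmonic measure of this interval in the slit right half-plane is
\[
 \varpi(\zeta)=\lambda'\re\int_\zeta^\infty\frac{dv}{\sqrt{(v^2-\alpha'^2)(v^2-\beta'^2)}},
\]
where the root is asymptotic to $v^2$. To verify this, observe that the integrand is imaginary on both sides of the slit and real on the imaginary axis. Thus $\varpi$ is single-valued, is constant on the slit, and vanishes on that axis and at infinity. The substitution $v=\beta'/\sin\vartheta$ gives $\varpi(\beta')=1$. In particular,
\[
 \varpi(x)\geq\min\{1,\lambda'/x\}\qquad(x\geq\alpha').
\]

The two-constants theorem \cite{Ransford}, which is the maximum principle for $\log|\Psi|+L\varpi$, gives $|\Psi|\leq L^Ce^{-L\varpi}$. For $\alpha'\leq x\leq L$, the inequality $x+\lambda'L/x\geq2\sqrt{\lambda'L}$ now yields
\[
 |W(x+\delta)|\leq L^Ce^{-x-L\min\{1,\lambda'/x\}}
 \leq L^C\max\big\{\eps,e^{-2\sqrt{\lambda'L}}\big\}\leq L^Ce^{-\gamma_j\sqrt L}.
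\]
The second inequality in \eqref{eq:reduce} proves the lower bound in \eqref{eq:main}.

Now suppose that $\varphi\notin\Pol$. By \eqref{eq:distance} and finite dimensionality, some $\psi\in C_c^\infty(\operatorname{int}\Z)$ is orthogonal to $V$ and satisfies $\int\psi\varphi\ne0$. The map $\rho_j$ is a submersion of $\operatorname{int}\Z$ onto $(\alpha_j,\beta_j)$. It therefore sends $\psi\,dz$ to a density $\psi_j\in C_c^\infty(\alpha_j,\beta_j)$, which is orthogonal to $\ker\Lap^m$.

Solve the formal adjoint equation $(\Lap^*)^m\chi_j=\psi_j$ with $\chi_j=0$ near $\alpha_j$. The orthogonality and Green's formula force $\chi_j$ to vanish near $\beta_j$ as well. Using the submersion again, choose $\widetilde\chi_j\in C_c^\infty(\operatorname{int}\Z)$ with image density $\chi_j$, and put
\[
 \eta=\Big(\psi-\sum_jD_j^*\widetilde\chi_j\Big)\,dz.
\]
For every smooth $F$, \eqref{eq:separate} gives $\int F\circ\rho_j\,d\eta=\int\psi_jF-\int\chi_j\Lap^mF=0$. Hence $\norm\eta_{\rm obs}=0$. On the other hand, $D_j\varphi=0$ gives $\int\varphi\,d\eta=\int\psi\varphi\ne0$. Normalize $\eta$ and apply \eqref{eq:signed}.
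\end{proof}

For total strength, the constant is $\gamma_A=\gamma(1)=\min_j\gamma_j$, which proves \eqref{eq:intro}. For the center, note that $\rho_i-\rho_j$ is affine with gradient parallel to $b_i-b_j$. Thus $\Pol_J$ contains all affine functions when the sensors in $J$ affinely span $\R^d$. If they lie in a hyperplane with normal $v$, every member of $\Pol_J$ is invariant under reflection in that hyperplane, so $v\cdot(z-z_0)\notin\Pol_J$ for all $z_0$. For a spanning array, the largest value of $\gamma(\varphi)$ over affine $\varphi$ is therefore
\begin{equation}\label{eq:gammac}
 \gamma_c=\min\Big\{\max_{j\in J}\gamma_j:\ \{b_j\}_{j\in J}\text{ affinely spans }\R^d\Big\}.
\end{equation}

\subsection{Bounded counts and delayed recording}

The first refinement shows how many sources are needed to produce noise amplification of this order.

\begin{proposition}\label{prop:count}
For nonzero $\varphi\in\Pol$, there are $c_1,C>0$ such that, for all $K\geq C$ and $\eps\leq1/C$,
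\[
 \eps\,e^{c_1\sqrt{\min\{K,L\}}}\leq\omega_{\varphi,K}(\eps)\leq\eps\,e^{C\sqrt{\min\{K,L\}}}.
\]
\end{proposition}
\begin{proof}
Propositions~\ref{prop:upper} and~\ref{prop:finite} give the upper bound. For the lower bound, let $\ell=\min\{L,K/C_1\}$, with $C_1$ specified below, and put $\eps'=e^{-\ell}\geq\eps$. For large $\ell$, Proposition~\ref{prop:main} supplies $\mu,\nu\in\M$ with
\[
 \norm{\mu-\nu}_{\rm obs}\leq\eps',\qquad
 \Big|\int\varphi\,d(\mu-\nu)\Big|\geq\eps'e^{\gamma(\varphi)\sqrt\ell/2}.
\]
The functions $E(\cdot,s)$, $s\geq1$, are uniformly bounded on $\re\rho\geq\alpha_j/2$. Their Taylor polynomials at $\beta_j$, of a common degree $n\leq C\ell$, thus approximate them within $\eps'$ on $[\alpha_j,\beta_j]$.

By Carath\'eodory's theorem, we can replace $\mu,\nu$ by configurations $\mu',\nu'$ with at most $S(n+1)+1$ sources each, preserving the integrals of $\varphi$ and of all $\rho_j^q$ with $0\leq q\leq n$. Fix $C_1$ so that this count is at most $C_1\ell\leq K$. Total strengths are preserved, and $\norm{\mu'-\nu'}_{\rm obs}\leq5\eps'$. Multiply both configurations by $\eps/(5\eps')$.
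\end{proof}

Thus the optimal Lipschitz constant for $K$ sources is $\exp(\Theta(\sqrt K))$, with no separation assumption. The second refinement shows that omitting the earliest readings changes the rate. The geometry then disappears from the leading term.

\begin{proposition}\label{prop:late}
Let $0<t_0<\tau$ and $\varphi\in\Pol\setminus\{0\}$. As $\eps\to0$,
\[
 \omega_\varphi(\eps;[t_0,\tau])=\eps\exp\Big((g_0+o(1))\frac L{\log L}\Big),\qquad
 g_0=\log\frac{\sqrt\tau+\sqrt{t_0}}{\sqrt\tau-\sqrt{t_0}}.
\]
\end{proposition}
\begin{proof}
Put $Y=[1,\tau/t_0]$. The ellipse through zero with foci at the endpoints of $Y$ has Bernstein parameter $e^{g_0}$ and lies in $\re s\geq0$. We use two classical facts. A polynomial $P$ of degree at most $n$ satisfies $|P(0)|\leq e^{g_0n}\norm P_Y$. A holomorphic function bounded by one inside the ellipse has $i$th Chebyshev coefficient on $Y$ at most $2e^{-g_0i}$ in modulus. Fix $0<\delta<1$.

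For the upper bound, let $\eta=\mu-\nu$ be admissible in \eqref{eq:modulus}, and put $\Lambda(s)=\int e^{-s\rho_j}\,d\eta$. The derivative of $u_j^\eta(\tau/s)$ is $-c_0s^p\Lambda(s)$, so Proposition~\ref{prop:markov} gives $\norm\Lambda_Y\leq\eps L^C$. Let $P$ be the Taylor polynomial of $\Lambda$ at zero of degree $n=\lceil(1+\delta)L/\log L\rceil$. Its error on $Y$ is at most $C^n/n!\leq\eps$. Markov's inequality and the first fact give
\[
 \Big|\int\rho_j^q\,d\eta\Big|=|P^{(q)}(0)|\leq\eps L^Ce^{g_0n}.
\]

For the lower bound, take $W$ from Proposition~\ref{prop:reduce} with $J=\varnothing$. By \eqref{eq:LE}, $W(\alpha+x)=\langle\mathcal T,e^{-xs}\rangle$ for a functional $\mathcal T$ on $C^m(Y)$ of norm at most $C$; multiplication by $x$ is represented by $-\partial_s$. In particular, $|W^{(i)}(\alpha)|=|\langle\mathcal T,s^i\rangle|\leq C^{i+1}$.

The Taylor polynomial of $W$ at $\alpha$ of degree $\lceil2L/\log L\rceil$ therefore approximates $W$ within $\eps$ on $[\alpha,\beta]$. It is bounded there by $\eps L^C$, so its coefficients are at most $\eps e^{CL/\log L}$. With $n=\lfloor(1-\delta)L/\log L\rfloor$, we conclude that
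\[
 |\langle\mathcal T,s^i\rangle|\leq i!\,\eps\,e^{CL/\log L}\leq e^{-\delta L/2}\qquad(0\leq i\leq n).
\]
For $x\geq0$, the function $e^{-xs}$ is bounded by one inside the ellipse. Splitting its Chebyshev series at degree $n$ gives
\[
 |W(\alpha+x)|\leq C^ne^{-\delta L/2}+C\sum_{i>n}i^{2m}e^{-g_0i}\leq L^Ce^{-g_0n}.
\]
Now \eqref{eq:reduce} yields $\omega_\varphi(\eps;[t_0,\tau])\geq\eps L^{-C}e^{g_0n}$. Let $\delta\to0$ in both bounds.
\end{proof}

\section{Accepted fits under Gaussian noise}\label{sec:gauss}

Suppose that $M$ temperature readings have independent $\mathcal N(0,\sigma^2)$ errors. In this section $L=\log(1/\sigma)$. Following \cite{YD}, call a configuration \emph{accepted} if its Euclidean residual is at most $\sigma\sqrt{T_M}$. Here $T_M$ is the $(1-\alpha_{\rm disc})$ quantile of $\chi_M^2$, for a fixed $\alpha_{\rm disc}\in(0,1)$. Assume that the sensors affinely span $\R^d$ and that the true configuration satisfies $1/2\leq A(\mu)\leq1$.

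\begin{proposition}\label{prop:gauss}
The following statements hold for sufficiently small $\sigma$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Sample each sensor at $\lceil L^3\rceil$ logarithmically spaced times from $\tau/L^2$ to $\tau$. With probability at least $1-\alpha_{\rm disc}$, the true configuration is accepted and every accepted $\widehat\mu$ satisfies
\[
 |A(\widehat\mu)-A(\mu)|\leq\sigma L^Ce^{\gamma_A\sqrt L},\qquad
 |c(\widehat\mu)-c(\mu)|\leq\sigma L^Ce^{\gamma_c\sqrt L}.
\]
\item Fix $a>0$, and prescribe any $M\leq L^a$ readings in $(0,\tau]$. For every estimator of total strength, some configuration gives error at least $\sigma L^{-C}e^{\gamma_A\sqrt L}$ with probability at least $0.3$. The same holds for the center, with $\gamma_c$ in place of $\gamma_A$. Here $C$ may depend on $a$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) The noise has norm at most $\sigma\sqrt{T_M}$ with probability $1-\alpha_{\rm disc}$. On this event, $\mu$ is accepted and all sampled responses of $\eta=\widehat\mu-\mu$ are at most $2\sigma\sqrt{T_M}\leq\sigma L^C$. The unit response at time $\tau$ is bounded below on $\Z$, so $A(\widehat\mu)\leq C$ and $\norm\eta_{\rm TV}\leq C$.

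By \eqref{eq:E}, $x\mapsto u_j^\eta(\tau e^x)$ is holomorphic and bounded by $C$ on $\{\re x<1,\ |\operatorname{Im}x|<1\}$. Let $U$ be its supremum norm on $[-2\log L,0]$. Proposition~\ref{prop:markov}, applied on unit subintervals, bounds its derivative there by $CL^2(U+\sigma)$. The sample spacing is $O(L^{-3}\log L)$, and hence $U\leq\sigma L^C+o(1)(U+\sigma)$. For $t\leq\tau/L^2$, the response is $O(e^{-\alpha_jL^2/2})$. Therefore $\norm\eta_{\rm obs}\leq\sigma L^C$. Apply \eqref{eq:upper} with $\eps=\sigma$, together with
\[
 A(\mu)\big(c(\widehat\mu)-c(\mu)\big)=\int\big(z-c(\widehat\mu)\big)\,d\eta(z).
\]

(ii) Fix $z_0\in\operatorname{int}\Z$. For strength take $\varphi=1$. For the center take $\varphi=v\cdot(z-z_0)$, with a unit vector $v$ such that $\gamma(\varphi)=\gamma_c$. Choose $\mu_0,\mu_1\in\M$ with $\norm{\mu_0-\mu_1}_{\rm obs}\leq\sigma$ whose $\varphi$-moments differ by at least $\omega_\varphi(\sigma)/2$. For a small constant $c_2>0$, put
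\[
 \theta=\frac{c_2}{\sqrt M},\qquad z_1=z_0-2\theta\int(z-z_0)\,d\mu_0,\qquad
 \nu_i=\tfrac12\delta_{z_1}+\theta\mu_i\quad(i=0,1).
\]
Both configurations are admissible, and $c(\nu_0)=z_0$. Their strengths, or respectively their centers, differ by at least $\theta\omega_\varphi(\sigma)/2$. Their mean data vectors differ by at most $\sigma$ in Euclidean norm. Every test between them therefore has average error at least $\Phi(-1/2)>0.3$, where $\Phi$ is the standard normal distribution function. Apply this to the test that selects the value nearer to the estimate, and use \eqref{eq:main}.
\end{proof}

Part (i) places no condition on the fitted count, the initialization, or the distance from the fit to the true sources. It therefore covers every accepted output of the procedures in \cite{YD} under this sampling.

As an illustration, the planar layouts in \cite{YD} have $\Z=[-0.7,0.7]^2$ and $\kappa\tau=2$. The sensors $(0,\pm1)$ have $r_j=0.3$ and $R_j\approx1.84$, while $(\pm1,-1)/\sqrt2$ have $r_j\approx0.01$ and $R_j\approx1.99$. Both their three-sensor and their four-sensor layout give $\gamma_A\approx1.04$ and $\gamma_c\approx1.12$. If recording is confined to their window $[0.025,2]$, Proposition~\ref{prop:late} applies instead, with $g_0\approx0.22$.

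\section{Discussion and conclusions}\label{sec:end}

Accurate aggregate recovery needs neither a tight cluster nor a bound on the number of sources. One sensor measures total strength, and $d+1$ affinely independent sensors measure the center, with error $\eps^{1-o(1)}$. This holds although no finite array determines every source count or every set of locations. The remaining noise amplification is unavoidable, and its exponent gives an explicit criterion for comparing sensor positions.

The estimates are asymptotic and concern the worst case for a fixed array. We have not determined the power of $L$ in \eqref{eq:main}. The constants also depend on the array through the separating operators, so the lower bounds do not cover a sensor count that grows as the noise decreases. Finally, the proof uses the radial form of the whole-space response, and bounded domains would require a different separation argument.

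\end{document}
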